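\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage[numbers]{natbib}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Corollary]{cor}
\declaretheorem[name=Definition,style=definition]{defi}

\newcommand{\pol}{\mathfrak{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}

\title{An Elementary Proof of the Regret/Safety Tradeoff in Online Bid Optimization with Return on Investment and Budget Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser who learns how to bid online wants a large revenue, and also wants each day's bids to respect a budget and a minimum Return On Investment (ROI).
Castiglioni et al.\ proved that these goals conflict: over $T$ rounds, no algorithm can guarantee that both its pseudo-regret and its expected number of constraint violations stay below $(1/2-\epsilon)T$.
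Their proof amplifies the algorithm into a statistical test and then invokes a sample-complexity lower bound.
We derive the theorem from the inequality $e^{u}+e^{-u}\geq 2$, by placing a safe instance halfway between one that breaks the budget and one that breaks the ROI constraint.
The proof needs no divergence, concentration inequality, or convergence theorem.
A weighted version of the same step handles each constraint on its own.
\end{abstract}

\section{Introduction}

In Internet advertising, the clicks and the costs produced by a bid have to be learned while the campaign runs.
Meanwhile, the advertiser is held to a daily budget and to a minimum Return On Investment (ROI).
A learning algorithm is thus judged on two counts: the revenue it loses (\emph{pseudo-regret}) and the number of days on which it breaks a constraint (\emph{safety}).

\citet{castiglioni} formalize this problem, study its computational complexity, and design algorithms for it.
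The result they single out as their most important one is the \emph{pseudo-regret/safety tradeoff}, according to which the two quantities cannot both be sublinear in the time horizon.
It explains why each of their algorithms gives up low regret, safety, or the exact form of the constraints.
That theorem is the subject of this paper.

\paragraph{Original Contributions}
We give an elementary proof of the tradeoff with the original constant $1/2-\epsilon$, for every horizon, every randomized algorithm, and all positive noise variances (Theorem~\ref{thm:trade}).
As in the original, one subcampaign with two bids suffices.
The new step is to use three instances instead of two.
Two Gaussian densities with equal covariance and different means have an unbounded ratio, so comparing two instances takes some tool that controls the ratio on average.
By contrast, a Gaussian density is at most a constant times the average of its two opposite translates \emph{at every point}, and the constant is close to $1$ for small shifts.
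We arrange for both translates to be unsafe, and the theorem follows by integrating this inequality.
We then recover the impossibility under a single constraint, including on the original pair of instances (Theorem~\ref{thm:single}).
Finally, we read off the exact tradeoff on our instances and a lower bound on the tolerances needed to escape it.

\section{Related Works}

The closest work is that of \citet{castiglioni}.
They compare two instances in which the only profitable bid has cost $\mathcal{N}(1,1)$ or $\mathcal{N}(1+\delta,1)$ and the budget is $1$.
They run the algorithm many times, use concentration to obtain a test that succeeds with high probability, and contradict the $\Omega(1/\delta^2)$ sample bound given by the Kullback--Leibler (KL) divergence.
We keep their choice of one null bid and one bid on the boundary of feasibility.
The way our two constraints pin a parameter to a single value also appears in their paper, in the reduction from SUBSET-SUM for the offline problem.

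Lower bounds for constrained bandits are usually proved with the KL divergence, \emph{e.g.}, by \citet{pacchiano}, \citet{kagrecha}, and \citet{chen}.
Recently, \citet{das} showed in this way that an optimal policy with a tight constraint cannot be identified exactly in finite expected time.
The shortest route to the tradeoff that we know in this literature applies Inequality~(6) of \citet{garivier}, stated for safe bandits in \cite[Lemma~5]{chen}, to the pair above.
This avoids the repeated runs, but it rests on the chain rule and the data-processing inequality, and it needs the Gaussian divergence and a lower bound on the Bernoulli one, such as Pinsker's.
One can also argue from the classical continuity of power functions \cite[Section~4.1]{lehmann}, which replaces these tools with a passage to the limit under the integral sign.
Our proof uses none of these results.

The devices we do use are classical.
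Drawing all observations in advance is the random table model of a bandit \cite[Section~4.6]{lattimore}.
Comparing a hypothesis with a mixture of alternatives is the method of \citet{lecam}.
Averaging two opposite Gaussian shifts and applying $e^u+e^{-u}\geq 2$ is the standard proof of the lower bound, usually attributed to Borell, on the Gaussian measure of a shifted symmetric set; see \citet[Section~5]{vaart}.
Our contribution is the observation that, with suitable instances, this step alone proves the tradeoff.

\section{Optimization Problem}

We use the model of \cite{castiglioni}.
There are $N$ subcampaigns.
Subcampaign $j$ has a finite set of bids $X_j$ and a value per click $v_j$, and a bid $x\in X_j$ brings $n_j(x)$ clicks at cost $c_j(x)$ in expectation.
Given an ROI threshold $\lambda$ and a daily budget $\beta$, the advertiser would like to solve
\begin{subequations}
\begin{align}
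\max_{(x_1,\ldots,x_N)\in X_1\times\cdots\times X_N}\quad & \sum_{j=1}^N v_j\,n_j(x_j)\\
\text{s.t.}\quad & \sum_{j=1}^N v_j\,n_j(x_j)\geq\lambda\sum_{j=1}^N c_j(x_j),\label{eq:roi}\\
& \sum_{j=1}^N c_j(x_j)\leq\beta.\label{eq:budget}
\end{align}
\end{subequations}
We denote the optimal value by $G^*$.\footnote{The ROI constraint~\eqref{eq:roi} is written without a ratio, so a bid with no clicks and no cost is feasible, as it is in the proof in \cite{castiglioni}.}

\section{Online Learning Problem Formulation}\label{sec:online}

The functions $n_j$ and $c_j$ are unknown, while all other parameters are known.
In each round $t\in\{1,\ldots,T\}$, a \emph{learning policy} $\pol$ selects bids $\hat x_{j,t}\in X_j$ as a measurable function of its past observations and a random seed.
It then observes $n_j(\hat x_{j,t})$ and $c_j(\hat x_{j,t})$ with independent centered Gaussian noise added, of variance $\sigma_n^2>0$ and $\sigma_c^2>0$, respectively.
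In the following definitions, the policy is left out of the notation.

\begin{defi}[Pseudo-regret]
The pseudo-regret of $\pol$ on an instance $\I$ is
\[
R_T(\I):=T\,G^*-\mathbb{E}\Bigg[\sum_{t=1}^T\sum_{j=1}^N v_j\,n_j(\hat x_{j,t})\Bigg].
\]
\end{defi}

\begin{defi}[Safety]
Let $V_T(\I)$ be the expected number of rounds in which the bids of $\pol$ violate \eqref{eq:roi} or \eqref{eq:budget} on $\I$.
The policy is \emph{$\eta$-safe} on $\I$ if $V_T(\I)\leq\eta$.
\end{defi}

All our instances have one subcampaign, unit value per click, bids $\{0,1\}$, and $n(0)=c(0)=0$.
For $\theta\in[-1,1]$, the instance $\I_\theta$ is given by
\begin{equation}\label{eq:instances}
n(1)=1+\theta,\qquad c(1)=2+\theta,\qquad \lambda=\tfrac12,\qquad \beta=2.
\end{equation}

\begin{restatable}[Pseudo-regret/safety tradeoff]{thm}{thmtrade}\label{thm:trade}
Let $\epsilon>0$ and $T\geq1$.
No learning policy has both $R_T<(1/2-\epsilon)T$ and $V_T<(1/2-\epsilon)T$ on every instance.
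More precisely, with $a:=(\sigma_n^{-2}+\sigma_c^{-2})/2$, every policy satisfies
\begin{equation}\label{eq:main}
\frac{V_T(\I_h)+V_T(\I_{-h})}{2}\;\geq\; e^{-aTh^2}\,\big(T-R_T(\I_0)\big)\qquad\text{for all }h\in(0,1],
\end{equation}
and it misses one of the two bounds on $\I_{-h}$, $\I_0$, or $\I_h$ whenever $aTh^2\leq2\epsilon$.
\end{restatable}

The first assertion is the theorem of \citet[Section~4]{castiglioni}.\footnote{All proofs are given in full in Appendix~\ref{app:proofs}.}
The reason behind \eqref{eq:main} is that bid $1$ is optimal in $\I_0$, too expensive in $\I_h$, and not profitable enough in $\I_{-h}$, while any sequence of observations is, on average over $\I_h$ and $\I_{-h}$, at least $e^{-aTh^2}$ times as likely as in $\I_0$.
The three instances do not depend on the policy.
As in \cite{castiglioni}, they do depend on $T$, so there is no conflict with gap-dependent logarithmic bounds such as those of \citet{chen}.

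\section{Further Theoretical Results}\label{sec:further}

Theorem~\ref{thm:trade} does not rely on this section, which collects what else follows from its proof.

\subsection{Impossibility with a Single Constraint}

The instances in \cite{castiglioni} involve only the budget, and the authors note that the ROI constraint could be used instead.
Our argument covers both cases once the two translates receive unequal weights.
For $\theta\in[-1,1]$ and any fixed $q\in(0,1]$, define an instance $\J_\theta$ and a constant $b$ by either row of the following table.
\[
\begin{array}{l|ccccc}
 & n(1) & c(1) & \lambda & \beta & b\\ \hline
\text{budget only} & 1 & 1+\theta & 0 & 1 & \sigma_c^{-2}/2\\
\text{ROI only} & 1-\theta & q & 1/q & 1 & \sigma_n^{-2}/2
\end{array}
\]

\begin{restatable}[Single-constraint tradeoff]{thm}{thmsingle}\label{thm:single}
For either row, every learning policy and every $h\in(0,1]$ satisfy
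\[
R_T(\J_0)+V_T(\J_{h^2})\geq(1-h-bTh^2)\,T.
\]
This holds even if the quantity that does not vary with $\theta$ is observed without noise.
\end{restatable}

Taking $h+bTh^2\leq2\epsilon$ gives the threshold $(1/2-\epsilon)T$ on two instances.
For $\sigma_c=1$, the first row is the pair used in \cite{castiglioni}, with $\delta=h^2$.

\subsection{Tightness of the Tradeoff}

\begin{restatable}[Achievable guarantees]{cor}{corexact}\label{cor:exact}
Let $r,\eta\in[0,T]$.
A policy with $R_T(\I_\theta)\leq r$ and $V_T(\I_\theta)\leq\eta$ for all $\theta\in[-1,1]$ exists if and only if $r+\eta\geq T$.
\end{restatable}

Thus the constant $1/2$ is optimal on this family, and a policy that ignores its observations attains it.
The bound $r+\eta\geq T$ can also be obtained from the KL and continuity arguments recalled above.

\subsection{Safety with Tolerance}

To escape the tradeoff, \citet{castiglioni} measure safety against \emph{relaxed constraints}, with $\lambda-\psi$ and $\beta+\phi$ in place of $\lambda$ and $\beta$, while the pseudo-regret still refers to the original problem.
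Our proof bounds how small the tolerances can be.

\begin{restatable}[Necessary tolerance]{cor}{cortol}\label{cor:tol}
Let $\psi,\phi\geq0$ and $\tau:=\max\{4\psi,\phi\}<1$.
If a policy has $R_T(\I_0)\leq T/2$ and is $\eta$-safe for the relaxed constraints on every $\I_\theta$, then $\eta\geq\frac T2\,e^{-aT\tau^2}$.
\end{restatable}

In particular, for fixed noise variances, sublinear pseudo-regret together with a bounded expected number of violations requires $\max\{\psi,\phi\}=\Omega\big(\sqrt{\ln T/T}\big)$.

\section{Conclusions and Future Works}

The pseudo-regret/safety tradeoff follows from one pointwise inequality between three Gaussian densities, and a weighted form of that inequality treats each constraint separately.
All our instances have a single subcampaign.
A natural next step is to perturb many subcampaigns at once, to determine how the necessary tolerances grow with $N$.

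\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proofs Omitted from Section~\ref{sec:online}}

\thmtrade*

\begin{proof}
Fix a policy, and let $m(\theta)$ be the expected number of rounds in which it bids $1$ on $\I_\theta$.
By \eqref{eq:instances}, bid $1$ meets the budget exactly when $\theta\leq0$, and it meets the ROI constraint exactly when $\theta\geq0$.
Bid $0$ is always feasible and earns nothing.
Hence
\[
R_T(\I_0)=T-m(0),\qquad V_T(\I_{\pm h})=m(\pm h).
\]

Draw in advance the clicks $y_t^n$ and the cost $y_t^c$ that bid $1$ would display in each round $t$, and collect them in $y\in\mathbb{R}^{2T}$.
The remaining randomness, namely the seed and the observations of bid $0$, is independent of $y$, and its law does not involve $\theta$.
Averaging over it gives the expected number $k(y)\in[0,T]$ of rounds with bid $1$ for a fixed $y$, and the function $k$ is the same for all $\theta$.
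Therefore $m(\theta)=\int k(y)\,p_\theta(y)\,dy$, where
\[
p_\theta(y)=(2\pi\sigma_n\sigma_c)^{-T}\exp\Bigg(-\sum_{t=1}^T\bigg[\frac{(y^n_t-1-\theta)^2}{2\sigma_n^2}+\frac{(y^c_t-2-\theta)^2}{2\sigma_c^2}\bigg]\Bigg).
\]
Expanding the squares gives $p_\theta=p_0\,e^{\theta s-aT\theta^2}$, with $s(y):=\sum_t\big[(y^n_t-1)/\sigma_n^2+(y^c_t-2)/\sigma_c^2\big]$.
So, at every point $y$,
\[
\frac{p_h+p_{-h}}{2}=e^{-aTh^2}\,\frac{e^{hs}+e^{-hs}}{2}\,p_0\;\geq\;e^{-aTh^2}\,p_0 .
\]
Multiplying by $k\geq0$ and integrating yields \eqref{eq:main}.

If $aTh^2\leq2\epsilon$, then $e^{-aTh^2}\geq1-2\epsilon$, and so
\[
R_T(\I_0)+\frac{V_T(\I_h)+V_T(\I_{-h})}{2}\;\geq\;T-2\epsilon\,m(0)\;\geq\;(1-2\epsilon)\,T.
\]
Thus one of $R_T(\I_0)$, $V_T(\I_h)$, and $V_T(\I_{-h})$ is at least $(1/2-\epsilon)T$.
\end{proof}

\subsection{Proofs Omitted from Section~\ref{sec:further}}

\thmsingle*

\begin{proof}
Let $m(\theta)$ be the expected number of rounds with bid $1$ on $\J_\theta$.
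In both rows, bid $1$ is feasible exactly when $\theta\leq0$, so $R_T(\J_0)=T-m(0)$ and $V_T(\J_{h^2})=m(h^2)$.

Let $y\in\mathbb{R}^T$ list only the costs of bid $1$ in the first row, and only its clicks in the second.
Averaging over all other randomness gives, as before, $m(\theta)=\int k\,p_\theta$ with $0\leq k\leq T$ and $p_\theta=p_0\,e^{\theta s-bT\theta^2}$.
Here $s(y)=\sum_t(y_t-1)/\sigma_c^2$ in the first row and $s(y)=\sum_t(1-y_t)/\sigma_n^2$ in the second.
From $e^u\geq1+u$ we get
\[
e^{h^2s}+h\,e^{-hs}\geq(1+h^2s)+h(1-hs)\geq1 .
\]
Since $h^4\leq h^2$, it follows that $p_{h^2}+h\,p_{-h}\geq e^{-bTh^2}p_0\geq(1-bTh^2)\,p_0$ at every point.
Multiplying by $k$ and integrating,
\[
m(h^2)\geq m(0)-bTh^2\,m(0)-h\,m(-h)\geq m(0)-(h+bTh^2)\,T.
\]
Adding $T-m(0)$ to both sides proves the claim.
\end{proof}

\corexact*

\begin{proof}
If such a policy exists, \eqref{eq:main} gives $\eta\geq e^{-aTh^2}(T-r)$ for all $h\in(0,1]$, so $\eta\geq T-r$.
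Conversely, suppose $r+\eta\geq T$, and bid $1$ with probability $\eta/T$ in each round.
Then $V_T(\I_\theta)\leq\eta$ for all $\theta$, and $R_T(\I_0)=T-\eta\leq r$.
For $\theta\neq0$ we have $G^*=0$, so $R_T(\I_\theta)\leq0\leq r$.
\end{proof}

\cortol*

\begin{proof}
Let $h\in(\tau,1]$.
In $\I_h$, bid $1$ costs $2+h>\beta+\phi$.
In $\I_{-h}$, its revenue is $1-h<(1/2-\psi)(2-h)$, because $\psi(2-h)\leq2\psi<h/2$.
So bid $1$ violates the relaxed constraints in both instances, and $V_T(\I_{\pm h})\leq\eta$.
By \eqref{eq:main}, $\eta\geq\frac T2e^{-aTh^2}$.
Letting $h$ decrease to $\tau$ gives the claim.
\end{proof}

\end{document}
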